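# A first-order proof of the local oracle property of the structured sparse support vector machine

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The structured sparse support vector machine of Fang, Wang, Zhang and Zhang combines a smooth convex loss, a non-convex penalty and a spline penalty. Their main theorem says that the oracle estimator is a local minimizer with probability tending to one. We give a short proof that uses only first derivatives and one maximal inequality for finitely many sample means. It also allows the sparsity tuning parameter to be smaller by a factor of the square root of the true model size. The published proof relies on requirements that are missing from its list of conditions. We state them, and show by counterexamples that the theorem is false without them.

**KEYWORDS** Support vector machine; local oracle property; non-convex penalty; spline penalty; convexity

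## 1. Introduction

When a classifier is built from many features, one wants it to discard the irrelevant ones. For the support vector machine (SVM), this can be done with the smoothly clipped absolute deviation (SCAD) penalty [5] or the minimax concave penalty (MCP) [15]. The usual theoretical guarantee is the local oracle property: the estimator that knows the relevant features in advance is a local minimizer of the penalized objective. Results of this kind were obtained in [5,6] for likelihoods and in [16] for the hinge loss.

For ordered features, [9] penalized the second differences of regression coefficients. Fang et al. [8] brought this penalty to the SVM and stated the local oracle property as their Theorem 2.1. Their proof, the only one we know, has four parts. A Taylor expansion and a law of large numbers for the Hessian give a rate for the oracle estimator. A tail inequality bounds the score. A supremum over a ball and a separate spline estimate carry that bound to the oracle estimator. The last part is a difference-of-convex argument, for which the reader is referred to [16].

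The present proof is simpler in three respects. First, the oracle estimator is enclosed by tangent planes at finitely many non-random points, so no Hessian or uniform expansion is needed. Second, a one-line inequality bounds the gradient at the oracle estimator, for the loss and the spline term together. Finally, local minimality follows from one more tangent plane. The rate conditions of [8] are covered in full, and the first of them is weakened.

One qualification is necessary. Read literally, Theorem 2.1 of [8] is false. Its proof uses a bound on the spline bias and curvature of the risk near the true parameter, and neither follows from the printed conditions. We record both as Condition A.6. Remark A.2 derives this condition from estimates asserted in [8], so it adds nothing to what the published proof uses.

Several ingredients are borrowed. That convexity reduces the study of a minimizer to finitely many points is a classical principle [10,12], and Lemma A.1 is a quantitative version of it. Inequality (A.1) is the self-bounding property of [14]. Applying it to a Bregman remainder is the textbook proof of co-coercivity [11], and our bound on that remainder also appears in [3]. The reduction to large active coefficients and a small gradient is standard; compare [7, Theorem 2], and see [13] for a direct check in least squares.

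Section 2 states the theorem, Section 3 gives the counterexamples, and Section 4 concludes. The conditions and the complete proof are in the Appendices.

## 2. Structured sparse support vector machine

### 2.1. Methodology

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)\in\mathbb R^{p_n}\times\{-1,1\}$, where $p_n\ge3$ and the law may depend on $n$. As in the theory of [8], there is no intercept. For a loss $\ell:\mathbb R\to[0,\infty)$, put

$$
L_n(\beta)=\frac1n\sum_{i=1}^n\ell(y_ix_i^\top\beta),\qquad L(\beta)=\mathbb E\,\ell(yx^\top\beta).
$$

Let $D$ be the second-difference matrix, given by $(D\beta)_j=\beta_j-2\beta_{j+1}+\beta_{j+2}$ for $j\le p_n-2$. Its operator norm is at most 4, and $(D^\top D)_{jj}\le6$. The objective is

$$
Q_n(\beta)=F_n(\beta)+\sum_{j=1}^{p_n}p_{\lambda_{1n}}(|\beta_j|),\qquad F_n(\beta)=L_n(\beta)+\lambda_{2n}\|D\beta\|^2, \tag{1}
$$

where $p_\lambda$ is the SCAD penalty ($a>2$) or the MCP ($a>1$). On $[0,\lambda]$ these equal $\lambda t$ and $\lambda t-t^2/(2a)$, respectively. The proof needs only that

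$$
p_\lambda(0)=0,\qquad p_\lambda(t)\ge\lambda t/2\ \text{ on }[0,\lambda],\qquad p_\lambda\text{ is constant on }[a\lambda,\infty). \tag{2}
$$

### 2.2. Asymptotic properties

Let $\beta^*$ be the minimizer of $L$, let $\mathcal A$ be its support, and put $q_n=|\mathcal A|\ge1$ and $\alpha_n=\sqrt{q_n/n}$. Write $\mathbb R^{\mathcal A}$ for the vectors that vanish outside $\mathcal A$. An *oracle estimator* $\hat\beta$ is a minimizer of $F_n$ over $\mathbb R^{\mathcal A}$.

**Theorem 2.1:** *Suppose that Conditions A.1–A.6 of Appendix 1 hold and that*

$$
\alpha_n\log p_n\log n=o(\lambda_{1n}),\qquad \alpha_n\lambda_{2n}=o(\lambda_{1n}),\qquad \lambda_{1n}=o(n^{-(1-c_3)/2}). \tag{3}
$$

*Then, with probability tending to one, an oracle estimator exists, and every oracle estimator satisfies*

$$
Q_n(\hat\beta)\le Q_n(\beta)\quad\text{whenever }\|\beta-\hat\beta\|_\infty\le\lambda_{1n}.
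$$

*In particular, $\Pr\{\hat\beta\text{ is a local minimizer of }Q_n\}\to1$.*

The last two requirements in (3) are those of [8]. The first has $q_n^{1/2}$ where [8] has $q_n$. Hence every growth rate of $p_n$ allowed there, including exponential growth in a power of $n$, is allowed here.

## 3. Counterexamples

This section explains why the printed conditions have to be completed. The proof of Theorem 2.1 does not depend on it.

Throughout, $p=p_n=n\ge4$, $\lambda_{1n}=n^{-2/5}$ and $(c_1,c_2,c_3)=(2/5,1/3,1)$. We specify a random vector $z$ and put $x_{\mathcal A}=yz$. The label $y$ and the other features are uniform random signs, independent of each other and of $z$.

Examples 3.1 and 3.2 use the Huberized hinge loss of [8]. It equals $-t$ for $t\le-1$, $(1-t)^2/4$ on $[-1,1]$, and $0$ for $t\ge1$. Both examples have bounded features and satisfy all the conditions and rates printed in [8].

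**Example 3.1 (Condition A.6(a) cannot be dropped):** Let $\mathcal A=\{1\}$, $z=\pm1$ with $\mathbb Ez=1/2$, and $\lambda_{2n}=n^{-1/3}$. Then $\beta_1^*=1/2$, and A.6(b) holds because $L$ is quadratic near $\beta^*$. The oracle estimator has $\hat\beta_1=\bar z/(1+4\lambda_{2n})$, which tends to $1/2$ in probability. The right derivative of $Q_n$ in $\beta_2$ at $\hat\beta$ is

$$
O_p(n^{-1/2})-4\lambda_{2n}\hat\beta_1+\lambda_{1n}=-\{2+o_p(1)\}n^{-1/3}.
$$

So with probability tending to one, $\hat\beta$ is not a local minimizer.

**Example 3.2 (Condition A.6(b) cannot be dropped):** Let $\mathcal A=\{1,p\}$, $\lambda_{2n}=n^{-1/2}$, $w_1=(1,1/n)^\top$ and $w_2=(2,-1)^\top$. Put $z=sw$, where $w$ is uniform on $\{w_1,w_2\}$ and $s$ is an independent sign with mean $1-n^{-2}$. Then $w_1^\top\beta^*_{\mathcal A}=w_2^\top\beta^*_{\mathcal A}=1-n^{-2}$, so $\beta^*_{\mathcal A}\to(1,1)^\top$ and A.6(a) holds. The Hessian at $\beta^*$ is $(w_1w_1^\top+w_2w_2^\top)/4$, which has a positive definite limit.

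With probability tending to one, every $s_i$ equals 1. On that event, for $\beta\in\mathbb R^{\mathcal A}$,

$$
F_n(\beta)=\pi\,\ell(w_1^\top\beta_{\mathcal A})+(1-\pi)\,\ell(w_2^\top\beta_{\mathcal A})+\lambda_{2n}\|\beta_{\mathcal A}\|^2,
$$

where $\pi=1/2+o_p(1)$ is the sample frequency of $w_1$. The sum of the first and third terms is minimized only at $cw_1$, with $c=\pi/(\pi\|w_1\|^2+4\lambda_{2n})=1+o_p(1)$. The second term is non-negative and vanishes there, because $cw_2^\top w_1=2+o_p(1)$. Thus $\hat\beta_p=c/n\in(0,\lambda_{1n})$, and $\partial Q_n(\hat\beta)/\partial\beta_p=p'_{\lambda_{1n}}(c/n)>0$. Again $\hat\beta$ is not a local minimizer.

**Example 3.3 (the active features need a tail bound):** Modify Example 3.2 by taking $\ell(t)=(1-t)^2/4$ for all $t$, with $z=(n,-n)^\top$ with probability $n^{-2}$ and $z=w_1$ otherwise. Again $\beta^*_{\mathcal A}\to(1,1)^\top$. The Hessian is constant in $\beta$ and has a positive definite limit, so every condition except A.4 holds. With probability tending to one, all $z_i$ equal $w_1$. The sample Gram matrix of the active features is then bounded, but the preceding calculation with $\pi=1$ shows that $\hat\beta$ is not a local minimizer.

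## 4. Discussion

The local oracle property requires curvature only of the population risk. From the sample objective, the proof takes convexity, a Lipschitz derivative, and gradients at finitely many fixed points. The spline penalty enters only through its convex quadratic form, the bounds on $D$, and the size of $\lambda_{2n}\|D\beta^*\|$. The same argument therefore applies to differences of any fixed order. The unsmoothed hinge loss has no Lipschitz derivative and is excluded here, as it is in [8].

## Appendices

### Appendix 1. Regularity conditions

Conditions A.1–A.5 are numbered as in [8]. No constant depends on $n$. Losses are understood to be non-negative, as all those in [8] are.

**Condition A.1:** $\ell$ is convex and differentiable, and $\ell'$ is $M_2$-Lipschitz.

**Condition A.2:** $q_n=O(n^{c_1})$ and $\lambda_{2n}\|D\beta^*\|=O(n^{-c_2})$, where $0\le c_1<1/2$ and $(1-c_1)/2<c_2\le1/2$.

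**Condition A.3:** At $\beta=\beta^*$, the eigenvalues of $H(\beta)=\mathbb E\{\ell''(yx^\top\beta)x_{\mathcal A}x_{\mathcal A}^\top\}$ lie between constants $M_3>0$ and $M_4$.

**Condition A.4:** The matrix $\hat\Sigma=n^{-1}\sum_ix_{i\mathcal A}x_{i\mathcal A}^\top$ satisfies $\mathbb E\lambda_{\max}(\hat\Sigma)\le M_5$, and $\mathbb E\exp(x_j^2/K^2)\le2$ for every $j$.

**Condition A.5:** $\min_{j\in\mathcal A}|\beta_j^*|\ge M_6n^{-(1-c_3)/2}$, where $M_6>0$ and $1-c_1\le c_3\le1$.

**Condition A.6 (used but not listed in [8]):**

(a) $\lambda_{2n}\|D\beta^*\|=O(\alpha_n)$.

(b) There are $\kappa>0$ and non-random radii $r_n$ with $\alpha_n+\|\nabla_{\mathcal A}L_n(\beta^*)\|=o_p(r_n)$ such that, for large $n$,

$$
L(\beta^*+u)-L(\beta^*)\ge\kappa\|u\|^2\qquad\text{for }u\in\mathbb R^{\mathcal A},\ \alpha_n\le\|u\|\le r_n .
$$

**Remark A.1:** In [8], the bound $\lambda_{\max}(\hat\Sigma)\le M_5$ is stated without qualification, and sub-Gaussian tails are required only outside $\mathcal A$. If the bound holds almost surely, then $\|x_{\mathcal A}\|^2\le M_5$ almost surely, since all $n$ observations can fall near any one point of the support. So the printed condition implies ours.

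If the bound is meant to hold with probability tending to one, a tail assumption on $x_{\mathcal A}$ must be added (Example 3.3), and the proof of Lemma A.2 in [8] uses one. With sub-Gaussian tails, $\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|_F^2=O(q_n^2/n)\to0$, so the bound in probability again gives our bound in mean, with a larger constant.

**Remark A.2:** Part (a) of Condition A.6 follows from A.2 when $q_n\asymp n^{c_1}$. Part (b) is a local form of A.3; compare [1, Assumption 3]. Under (3), it holds with $r_n=\lambda_{1n}$ if $\lambda_{\min}\{H(\beta)\}\ge M_3$ for all $\beta\in\mathbb R^{\mathcal A}$ within $\lambda_{1n}$ of $\beta^*$. That this radius is admissible follows from (A.3) below.

Both parts follow from what is asserted about the terms $I_1,I_2,I_3$ in the proof of Lemma A.1 of [8]. The last step for $I_3$ asserts (a), and the step for $I_1$ asserts $\|\nabla_{\mathcal A}L_n(\beta^*)\|=O_p(\alpha_n)$. The step for $I_2$ asserts that, for fixed $C$ and uniformly over $u\in\mathbb R^{\mathcal A}$ with $\|u\|=C\alpha_n$,

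$$
L_n(\beta^*+u)-L_n(\beta^*)-u^\top\nabla L_n(\beta^*)=\tfrac12u_{\mathcal A}^\top H(\beta^*)u_{\mathcal A}\{1+o_p(1)\}.
$$

The left side is non-negative and has mean $L(\beta^*+u)-L(\beta^*)$. By Fatou's lemma, this mean is eventually at least $M_3\|u\|^2/4$. Now take $C=1,2,4,\dots$ and note that $L$ is non-decreasing along rays from $\beta^*$. This gives (b) with $\kappa=M_3/16$ and $r_n/\alpha_n\to\infty$ sufficiently slowly.

### Appendix 2. Some lemmas

If $\phi:\mathbb R\to[0,\infty)$ has an $S$-Lipschitz derivative, then $0\le\phi\{s-\phi'(s)/S\}\le\phi(s)-\phi'(s)^2/(2S)$. Hence

$$
\phi'(s)^2\le2S\phi(s). \tag{A.1}
$$

We also need one deterministic and one probabilistic lemma.

**Lemma A.1:** *Let $f$ be differentiable on $\mathbb R^q$, let $r,t>0$, and suppose that $f(b+u)>f(b)+tr$ whenever $\|u\|=r$. Then there is a set $V$ of at most $3^q$ points within distance $r$ of $b$ with the following property. Any differentiable convex $\tilde f$ with $\max_{v\in V}\|\nabla\tilde f(v)-\nabla f(v)\|\le t/4$ has a minimizer, and all its minimizers lie within $5r$ of $b$.*

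**Proof:** Let $\mathcal E$ be a maximal set of unit vectors at mutual distances greater than 1. The balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so $|\mathcal E|\le3^q$. By maximality, every unit vector $w$ has some $e\in\mathcal E$ with $\|w-e\|\le1$, that is, $e^\top w\ge1/2$.

For $e\in\mathcal E$, let $v_e$ minimize $f(v)-te^\top(v-b)$ over $\|v-b\|\le r$. This function is larger on the boundary than at $b$. So $v_e$ is interior and $\nabla f(v_e)=te$. Put $V=\{v_e:e\in\mathcal E\}$.

If $\|\beta-b\|>5r$, choose $e$ with $e^\top(\beta-b)\ge\|\beta-b\|/2$. By convexity,

$$
\tilde f(\beta)-\tilde f(v_e)\ge\nabla\tilde f(v_e)^\top(\beta-b)-\nabla\tilde f(v_e)^\top(v_e-b)\ge\frac t4\|\beta-b\|-\frac{5t}4r>0 .
$$

Thus $\tilde f$ attains its infimum in the closed ball of radius $5r$ about $b$, and only there. ∎

Write $P_n$ for the sample average. For a non-empty set $J$ of features, let $T_J=\max_{i\le n,\,j\in J}|x_{ij}|$.

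**Lemma A.2:** *Under Condition A.4, $\mathbb ET_J^2\le K^2\log(2n|J|)$. If $\xi_1,\dots,\xi_N$ are non-random functions of $(x,y)$ with $\mathbb E\max_kP_n\xi_k^2\le\sigma^2$, then*

$$
\mathbb E\max_{k\le N,\,j\in J}|(P_n-\mathbb E)(\xi_kx_j)|\le K\sigma\sqrt{\frac{8\log(2N|J|)\log(2n|J|)}n}.
$$

**Proof:** Jensen's inequality gives $\exp(\mathbb ET_J^2/K^2)\le\sum_{i\le n,\,j\in J}\mathbb E\exp(x_{ij}^2/K^2)\le2n|J|$, which is the first claim.

For integrable functions $\psi_1,\dots,\psi_m$ and independent uniform signs $\varepsilon_i$,

$$
\mathbb E\max_k|(P_n-\mathbb E)\psi_k|\le\frac2n\,\mathbb E\max_k\Big|\sum_i\varepsilon_i\psi_k(x_i,y_i)\Big|\le\sqrt{\frac{8\log(2m)}n}\;\mathbb E\max_k(P_n\psi_k^2)^{1/2}.
$$

This is a form of Nemirovski's inequality; see [4] and [2, Chapter 14]. The first step is symmetrization, and the second is the bound $\mathbb E\max_{k\le m}|\varepsilon^\top a_k|\le\sqrt{2\log(2m)}\max_k\|a_k\|$ for fixed vectors $a_k$. Apply it to the $N|J|$ functions $\xi_kx_j$. Since $P_n(\xi_kx_j)^2\le T_J^2P_n\xi_k^2$, the Cauchy–Schwarz inequality finishes the proof. ∎

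### Appendix 3. Proof of Theorem 2.1

**Proof:** We drop the subscript $n$ from $p,q,\alpha,\lambda_1,\lambda_2$ and take $n$ large. Note that $\log(2np)=O(\log p\log n)$. Put $F=\mathbb EF_n$ and $\xi_\beta=y\ell'(yx^\top\beta)$. Conditions A.1 and A.4 justify differentiation under the expectation, so

$$
\nabla F_n(\beta)-\nabla F(\beta)=\nabla L_n(\beta)-\nabla L(\beta)=(P_n-\mathbb E)(\xi_\beta x). \tag{A.2}
$$

*Step 1: the gradient at $\beta^*$.* Let $g=\nabla L_n(\beta^*)$ and $G=\nabla F_n(\beta^*)$. We have $\nabla L(\beta^*)=0$, and (A.1) gives $\mathbb E\xi_{\beta^*}^2\le2M_2L(\beta^*)\le2M_2\ell(0)$. Apply Lemma A.2 with $N=1$, first to all features and then to $J=\mathcal A$. By (3),

$$
\|g\|_\infty=O_p\{n^{-1/2}\log(2np)\}=o_p(\lambda_1),\qquad\|g_{\mathcal A}\|^2=O_p(\alpha^2\log p\log n)=o_p(\alpha\lambda_1). \tag{A.3}
$$

Put $r=\min\{r_n,\sqrt{\alpha\lambda_1}\}$. Then $r=o(\lambda_1)$ and $\alpha+\|g_{\mathcal A}\|=o_p(r)$. Condition A.6(a) gives $\|G-g\|\le8\lambda_2\|D\beta^*\|=O(\alpha)$, so

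$$
\|G\|_\infty=o_p(\lambda_1),\qquad\|G_{\mathcal A}\|=o_p(r). \tag{A.4}
$$

*Step 2: the location of $\hat\beta$.* For $u\in\mathbb R^{\mathcal A}$ with $\|u\|=r$, Condition A.6 gives

$$
F(\beta^*+u)-F(\beta^*)\ge\kappa r^2-8\lambda_2\|D\beta^*\|\,r>\kappa r^2/2 .
$$

Apply Lemma A.1 to $F$ on $\mathbb R^{\mathcal A}$, with $b=\beta^*$ and $t=\kappa r/2$. The resulting set $V$ is non-random, and $P_n(\xi_v-\xi_{\beta^*})^2\le M_2^2r^2\lambda_{\max}(\hat\Sigma)$ for every $v\in V$. By (A.2) and Lemma A.2, with $N\le3^q$, $J=\mathcal A$ and $\sigma^2=M_2^2M_5r^2$,

$$
\max_{v\in V}\|\nabla_{\mathcal A}F_n(v)-\nabla_{\mathcal A}F(v)\|\le\|g_{\mathcal A}\|+\sqrt q\;O_p\Big(r\sqrt{\frac{q\log n}n}\Big)=o_p(r),
$$

since $c_1<1/2$. So with probability tending to one we may take $\tilde f=F_n$ in Lemma A.1. On that event, oracle estimators exist and all satisfy $\|\hat\beta-\beta^*\|\le5r$. We work on this event from now on.

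*Step 3: the gradient at $\hat\beta$.* By convexity, the remainder

$$
R(\beta)=F_n(\beta)-F_n(\beta^*)-G^\top(\beta-\beta^*)
$$

is non-negative on $\mathbb R^p$. Since $F_n(\hat\beta)\le F_n(\beta^*)$, we have $R(\hat\beta)\le5r\|G_{\mathcal A}\|=o_p(\alpha\lambda_1)$.

Along any line parallel to a coordinate axis, the derivative of $R$ is Lipschitz with constant $S=M_2\max_{i,j}x_{ij}^2+12\lambda_2$. Lemma A.2 and the first two rates in (3) give $S\alpha=o_p(\lambda_1)$. Applying (A.1) along each such line through $\hat\beta$ yields

$$
\|\nabla F_n(\hat\beta)-G\|_\infty^2\le2S\,R(\hat\beta)\le10Sr\|G_{\mathcal A}\|=o_p(\lambda_1^2). \tag{A.5}
$$

*Step 4: local minimality.* Condition A.5 and (3) give $\min_{j\in\mathcal A}|\beta_j^*|/\lambda_1\to\infty$. Combine this with Step 2, (A.4) and (A.5). With probability tending to one, every oracle estimator satisfies

$$
\min_{j\in\mathcal A}|\hat\beta_j|\ge(a+1)\lambda_1,\qquad\|\nabla F_n(\hat\beta)\|_\infty\le\lambda_1/2 .
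$$

Let $\|h\|_\infty\le\lambda_1$. By (2), moving from $\hat\beta$ to $\hat\beta+h$ leaves the penalty on $\mathcal A$ unchanged. Also $\nabla_{\mathcal A}F_n(\hat\beta)=0$. The convexity of $F_n$ and (2) therefore give

$$
Q_n(\hat\beta+h)-Q_n(\hat\beta)\ge\sum_{j\notin\mathcal A}\Big\{h_j\frac{\partial F_n(\hat\beta)}{\partial\beta_j}+\frac{\lambda_1}2|h_j|\Big\}\ge0 .
$$

This proves the theorem. ∎
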